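# Scoring functions in query-dependent ranking and their rigidity

Claude

*Autonomous unpublished manuscript*

**Abstract:** Query-dependent ranking can be carried out with a pairwise ranking function or, at much lower cost, with a scoring function. We determine when the second choice loses nothing in the linear relevance model, where queries are observed with Gaussian error, pooled by a Gaussian kernel, or both. If an optimal scoring function exists for an open set of queries, then one exists for every query, and it can be taken to be $d^T(Aq+a)$ with $A$ symmetric and positive semidefinite. This happens for exactly two explicit families of query distributions. For all others, the ideal ranking function has cycles on a dense open set of queries, and no scoring method converges to its risk there. With noisy relevance, the result holds for arbitrary query distributions in dimension at least two. With exact relevance, it holds in dimension at least three under a mild differentiability assumption. As a consequence, among bounded continuous multivariate densities, only Gaussian priors have posteriors with a median in all directions for an open set of observations.

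**MSC subject classifications:** Primary 62F07, 62E10; secondary 62H05, 91B14.

**Keywords and phrases:** Condorcet cycle, elliptical distribution, halfspace symmetry, local smoothing, ranking, scoring function.

## 1. Introduction

A ranking system learns from comparisons of documents, but it has to return an ordered list. The usual way to obtain one is to score each document and sort. This is harmless when the best rule for comparing two documents is itself induced by a score. When that rule has cycles, scoring incurs an approximation error that no amount of data removes.

Two lines of work address the existence of an optimal score. In statistical ranking, it exists for binary relevance [4], and for several relevance grades under conditions on the class probabilities [5, 14]. In social choice, the majority relation of a population with Euclidean or intermediate preferences is transitive under a strong symmetry condition, namely that the population has a median in all directions [7, 9]; see also [13]. Both lines concern one distribution at a time.

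Query-dependent ranking involves a whole family of distributions, linked by smoothing. Dai and Wang [6], extending [8], fit a ranking function at each query by weighting nearby queries with a kernel. They also propose a scoring version and recommend it for large problems. They note that a consistent scoring function need not exist, and leave the theory of that version open. In their simulations, relevance is linear in a latent coefficient vector, the query is that vector plus Gaussian error, and the kernel is Gaussian. Every individual query is then ranked by a score, but what the method learns is a weighted majority of such rankings. We ask: *for which query distributions is this majority again given by a score?*

We make two contributions. The first is an answer to this question. Although the score may be any measurable function of the document and may depend on the query in any way, its existence on a small open set of queries forces a single global formula $d^T(Aq+a)$. We find all query distributions for which this happens. Thus, in this model, a flexible query-specific score either misses the optimal risk at a dense open set of queries or does no better than one bilinear score.

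The second is a characterization of the normal law. Letac, Mattner and Piccioni [11] show that a natural exponential family with full parameter space is Gaussian if all its members are centrally symmetric. Barnes, Dytso, Liu and Poor [2, 3] show that, under Gaussian noise, the prior is Gaussian if the posterior median is a linear function of the observation; stability is studied in [1]. For bounded continuous densities in dimension at least two, we need only a median in all directions, which is weaker than central symmetry. We need it only for an open set of observations, and we assume nothing about how it depends on the observation.

Section 2 sets up the model. Section 3 introduces the two families of query distributions, and Section 4 shows that there are no others. Section 5 treats examples, including the designs of [6]. Section 6 is a summary, and all proofs are in the Appendix.

## 2. Ranking functions and scoring functions

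Each query has a latent coefficient $\beta\in\mathbb R^b$ with law $\mu$. Its feature $Q$ and the relevance $Y$ of a document $D\in\mathbb R^b$ are

$$Q=\beta+\epsilon Z,\qquad Y=\langle\beta,D\rangle+\xi, \tag{2.1}$$

where $Z\sim N(0,I_b)$, $\epsilon\ge0$, and $\beta,Z,D,\xi$ are independent. A second document for the same query has the same $\beta$ and an independent copy $(D',\xi')$ of $(D,\xi)$.

Relevance is called *exact* if $\xi=0$, and *noisy* if the law of $\xi$ has no atoms. We assume that $D$ has a density and that its support is $\mathbb R^b$. For exact relevance, a support with nonempty interior suffices. The simulated examples of [6] have exact relevance of this form, the second after a fixed transformation of the document features.

Let the weight $\pi(Q,q)$ be the $N(0,h^2I_b)$ density at $Q-q$, where $h=0$ stands for conditioning on $Q=q$. Assume that $\sigma^2=\epsilon^2+h^2>0$. After weighting and normalizing, $\beta$ has the law

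$$\mu_q(d\beta)\propto \exp\big(-\|\beta-q\|^2/2\sigma^2\big)\,\mu(d\beta).$$

With $\beta\sim\mu_q$, the mis-ranking error of a ranking function $f$ is

$$\mathrm{MRE}_q(f)=P\big((Y-Y')f(D,D')\le0\big).$$

For $h=0$ this is the error (2.2) of [6]. For $h>0$ it is the smoothed error targeted by their formulation (3.2). Define the margin

$$m_q(v)=\int F(\langle\beta,v\rangle)\,\mu_q(d\beta),\qquad F(t)=\mathbb E\,\mathrm{sign}(t+\xi-\xi').$$

The ideal ranking function $f_q^*(d,d')$ has the sign of $m_q(d-d')$, with ties broken arbitrarily. Conditioning on the documents gives

$$\mathrm{MRE}_q(f)-\mathrm{MRE}_q(f_q^*)\ge \mathbb E\big[\,|m_q(D-D')|\,I\{m_q(D-D')f(D,D')\le0\}\big], \tag{2.2}$$

with equality if $f(D,D')\ne0$ almost surely.

A scoring function $s$ induces $f_s(d,d')=s(d)-s(d')$. Put

$$\Delta(q)=\inf_s\mathrm{MRE}_q(f_s)-\mathrm{MRE}_q(f_q^*),$$

where the infimum is over all measurable $s$, and call $q$ *scorable* if $\Delta(q)=0$. Any estimated scoring function has excess error at least $\Delta(q)$, whatever the numbers of queries and documents. The next lemma is a version for ranking of the classical criterion of [7, 9].

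**Lemma 1.** *Suppose $m_q$ is continuous on $\mathbb R^b\setminus\{0\}$. The following are equivalent.*

1. *The query $q$ is scorable.*
2. *There is no cycle $d_1,\dots,d_n,d_{n+1}=d_1$ with $m_q(d_i-d_{i+1})>0$ for all $i$.*
3. *There is $c\ne0$ with $\langle c,v\rangle\, m_q(v)\ge0$ for all $v$.*

*Statement 3 implies statement 1 without the continuity assumption.*

Since $m_q(v)$ is continuous in $q$, the set of queries with a cycle is open.

## 3. Two scorable families

In the following definition, $T$ denotes an invertible $b\times b$ matrix and $q_*$ a point of $\mathbb R^b$.

**Definition.** The law $\mu$ is *elliptic* at scale $\sigma$ if some $\mu_{q_*}$ is the law of $TU$, where $U$ is rotation invariant. It is *parabolic* at scale $\sigma$ if some $\mu_{q_*}$ is the law of $T(W,\sqrt W Z')$, where $W\ge0$ and $Z'\sim N(0,I_{b-1})$ are independent.

The elliptic family contains the nonsingular Gaussian laws and, more generally, every density proportional to

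$$\exp\big(\|\beta-q_*\|^2/2\sigma^2\big)\,g(\|T^{-1}\beta\|).$$

Every bounded $W\geq 0$ yields a parabolic law when $T$ is small enough. Both families are therefore infinite-dimensional, and both contain skewed laws. The names refer to the level sets of the Laplace transform of $\mu_{q_*}$.

**Lemma 2.** *Suppose the support of $\mu$ spans $\mathbb R^b$ and $\mu$ is elliptic or parabolic. Then there are a symmetric positive semidefinite matrix $A$ and a vector $a$, not depending on the law of $\xi$, such that*

$$\mathrm{sign}\,m_q(v)=\mathrm{sign}\,\langle Aq+a,v\rangle\quad\text{for all }q,v. \tag{3.1}$$

*In particular, every query is scorable.*

Thus $s_q(d)=d^T(Aq+a)$ is optimal. There is at most one query with $Aq+a=0$, and at that query every score without ties is optimal.

## 4. Rigidity theory

We now state the converse of Lemma 2 under the following assumptions.

**Assumption A.** The linear span of the support of $\mu$ is $\mathbb R^b$.

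**Assumption B.** The map $(q,v)\mapsto m_q(v)$ is continuously differentiable for $v\ne0$.

Assumption A is a normalization, since queries and documents can be projected on the span. Assumption B is needed only for exact relevance. It holds if $\beta$ has a bounded continuous density, and also if $\beta=(1,X)$ and $X$ has such a density. This is checked in the Appendix.

**Theorem 1.** *Suppose relevance is noisy, $b\ge2$, and Assumption A holds. Then exactly one of the following is true.*

*(a) The law $\mu$ is elliptic or parabolic, every query is scorable, and (3.1) holds.*

*(b) For Lebesgue almost every $q$, the ideal ranking function has a cycle and $\Delta(q)>0$.*

No smoothness or moment condition is placed on $\mu$ or $\xi$. The theorem covers logistic and probit comparison models, as well as discrete query populations.

**Theorem 2.** *Suppose relevance is exact, $b\ge3$, and Assumptions A and B hold. Then exactly one of the following is true.*

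*(a) The law $\mu$ is elliptic or parabolic, every query is scorable, and (3.1) holds.*

*(b) For all $q$ in a dense open set, the ideal ranking function has a cycle and $\Delta(q)>0$.*

In both theorems, the alternative is decided by $\mu$ and $\sigma$ alone. For $h=0$, alternative (b) means that every scoring method, including formulation (3.7) of [6], is inconsistent at the stated queries. For $h>0$, it means that no score represents the target of the smoothed pairwise formulation at that bandwidth.

Theorem 2 is the harder result. Noise makes the margin sensitive to the size of $\langle\beta,v\rangle$, and scorability then forces entire projections of $\mu_q$ to be symmetric. With exact relevance, it constrains only their medians. The proof first shows that the optimal coefficient vectors are normal to a family of hypersurfaces in the query space. It then shows that each hypersurface is a quadric, through the cubic form condition of the Pick–Berwald theorem [12]. Finally, an argument with entire functions shows that these quadrics are level sets of one polynomial.

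A point $z$ is a *median in all directions* of a law if every closed halfspace containing $z$ has probability at least $1/2$.

**Corollary 1.** *Let $X$ have a bounded continuous density on $\mathbb R^p$, $p\ge2$, and let $Z\sim N(0,I_p)$ be independent of $X$. If the law of $X$ given $X+\sigma Z=q$ has a median in all directions for every $q$ in a nonempty open set, then $X$ is Gaussian.*

In ranking terms, this is the case where one document feature has the same positive coefficient for all queries.

## 5. Examples

### 5.1. The designs of Dai and Wang

In Scenario IV of [6], $\mu=N(0,I_b)$, and the score $\langle q,d\rangle$ is optimal at every bandwidth. Scenarios I, II and III correspond to laws with one, two and four linearly independent atoms.

Consider exact relevance first. If an atom has $\mu_q$-weight at least $1/2$, it serves as $c$ in Lemma 1. Hence every query is scorable in Scenarios I and II. In Scenario III, linear independence implies that the weights range over the whole open simplex as $q$ varies. On one open set of queries a single atom dominates. On another, three atoms have weights near $1/3$, and three documents that these atoms rank cyclically give a cycle. The cycle persists when the documents are perturbed, so $\Delta(q)>0$ by the proof of Lemma 1. Therefore Assumption B cannot simply be deleted from Theorem 2.

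With any atomless noise, however small, almost every query becomes unscorable in Scenarios II and III. This follows from Theorem 1, because a finitely supported law spanning at least two dimensions is neither elliptic nor parabolic.

### 5.2. Gaussian clusters

Let $\mu$ be a finite Gaussian mixture in dimension $b\ge3$, with a common nonsingular covariance and at least two distinct means. Each $\mu_q$ is a mixture of the same kind. The law $\mu$ is not parabolic, since its support lies in no halfspace. If it were elliptic, identifiability of Gaussian mixtures [15] would make the finite set of means of $\mu_{q_*}$ invariant under $T\,O(b)\,T^{-1}$, and so equal to $\{0\}$.

Alternative (b) therefore holds, even for two clusters. When $\epsilon=0$, the true order is given by $\langle q,d\rangle$, and the cycles are created entirely by smoothing, at every $h>0$.

### 5.3. The roles of dimension and of the Gaussian weight

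Theorem 2 fails for $b=2$. If $\beta=(1,X)$ with $X$ real, and $z$ is a median of $X$ under $\mu_q$, then $c=(1,z)$ satisfies Lemma 1, whatever the law of $X$.

The Gaussian weight makes $(\mu_q)$ an exponential family whose Laplace transform is finite everywhere. This finiteness is essential. Take the generalized hyperbolic vector $X=\sqrt WZ$, where $W$ is independent of $Z$ and has density proportional to $w^{-1}e^{-(w+1/w)/2}$. Tilt its law by $e^{\langle\theta,X\rangle}$ with $\|\theta\|<1$, and put $w_0=(1-\|\theta\|^2)^{-1/2}$. Under the tilted law, $\log(W/w_0)$ is symmetric and $X=W\theta+\sqrt WZ$ for an independent standard normal $Z$. Hence

$$\frac{X-w_0\theta}{\sqrt W}=\Big(\sqrt W-\frac{w_0}{\sqrt W}\Big)\theta+Z$$

is symmetric. Every member of this non-Gaussian exponential family thus has a median in all directions, namely $w_0\theta$.

## 6. Summary

In the linear model with Gaussian query error or Gaussian smoothing, the local existence of an optimal scoring function determines its form globally. The score is bilinear, and the query distribution is elliptic or parabolic. Otherwise pairwise ranking functions are strictly more accurate on a dense open set of queries. The results do not bound the size of this advantage, which may be small. For exact relevance, the classification without Assumption B remains open.

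## Appendix: technical proofs

Write $u\parallel w$ when $u$ and $w$ are linearly dependent. Put $\theta=q/\sigma^2$, $\nu(d\beta)=e^{-\|\beta\|^2/2\sigma^2}\mu(d\beta)$, and

$$\Lambda(\theta)=\int e^{\langle\theta,\beta\rangle}d\nu,\qquad G(\theta,v)=\int F(\langle\beta,v\rangle)e^{\langle\theta,\beta\rangle}d\nu=\Lambda(\theta)\,m_q(v).$$

Both functions are entire in $\theta$. Under Assumption A, the Hessian of $\Lambda$ is positive definite on $\mathbb R^b$.

**Proof of Lemma 1.** Under statement 3, the score $\langle c,d\rangle$ has no ties almost surely, and (2.2) gives statement 1.

Suppose there is a cycle. For exact relevance, shrink and translate it into the interior of the support of $D$. Choose $\delta>0$ and balls $U_i$ around $d_i$ such that $m_q(d-d')\ge\delta$ on $U_i\times U_{i+1}$. Let $D_1,\dots,D_n$ be independent, with $D_i$ distributed as $D$ given $D\in U_i$, and put $D_{n+1}=D_1$. For any $s$, at least one of the events $s(D_i)\le s(D_{i+1})$ occurs, so one of them has probability at least $1/n$. By (2.2),

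$$\Delta(q)\ge\delta n^{-1}\min_iP(D\in U_i)^2>0.$$

Thus statement 1 implies statement 2.

Finally, assume statement 2, and consider the open set $\mathcal P=\{m_q>0\}$. Suppose $\sum\lambda_iv_i=0$ with $\lambda_i>0$ and $v_i\in\mathcal P$. Replacing the $\lambda_i$ by nearby rationals, adjusting $v_1$, and clearing denominators produces a cycle. Hence $0$ is outside the convex hull of $\mathcal P$, and some $c\neq0$ satisfies $\langle c,v\rangle\ge0$ on $\mathcal P$. Since $m_q$ is odd, statement 3 follows. □

**Proof of Lemma 2.** Put $\eta=(\eta_1,\eta')=T^T(\theta-q_*/\sigma^2)$. Then $\Lambda$ is a function of $R(\theta)$, where $R=\|\eta\|^2/2$ in the elliptic case and $R=\eta_1+\|\eta'\|^2/2$ in the parabolic case. It suffices to show that $G(\theta,v)$ has the sign of $\langle\nabla R(\theta),v\rangle$ for $v\neq0$.

Since $yF(y)>0$ for $y\ne0$, the function $t\mapsto G(\theta+tv,v)$ has a positive derivative. If $v^T\nabla^2R\,v>0$, then $R(\theta+tv)$, and hence $\Lambda(\theta+tv)$, is symmetric about its minimizer $t_*$. So $\langle\beta,v\rangle$ is symmetric under $e^{\langle\theta+t_*v,\beta\rangle}\nu$, and $G(\theta+t_*v,v)=0$. Both $G(\theta,v)$ and $\langle\nabla R(\theta),v\rangle$ therefore have the sign of $-t_*$.

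Otherwise $\mu$ is parabolic and $T^Tv=(\lambda,0)$ with $\lambda=\langle\nabla R,v\rangle$. Then $\langle\beta,v\rangle=\lambda W$, where $W\ge0$ is not almost surely zero, and the claim follows. □

Both theorems will be reduced to the following lemma.

**Lemma 3.** *Let $b\ge2$ and let Assumption A hold. Let $R$ be a quadratic polynomial with $\nabla R(\theta_0)\ne0$ whose Hessian $A$ is positive definite on $\nabla R(\theta_0)^\perp$. If $\nabla\Lambda\parallel\nabla R$ near $\theta_0$, then $\mu$ is elliptic or parabolic.*

**Proof.** By analyticity, $\nabla\Lambda\parallel\nabla R$ everywhere. So $\Lambda$ is constant along smooth curves in a level set of $R$ that avoid the critical points of $R$. The matrix $A$ has at least $b-1$ positive eigenvalues.

Suppose $A$ is invertible, and let $\theta_*$ be the critical point of $R$. If $u^TAu=0$ for some $u\ne0$, then $\Lambda(\theta_*+tu)$ is constant for $t>0$, contrary to strict convexity. Thus $A=TT^T$ is positive definite, and $\Lambda(\theta_*+\theta)$ depends only on $\|T^T\theta\|$. By uniqueness of Laplace transforms, $\mu$ is elliptic.

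Suppose instead that $u$ spans the kernel of $A$. The constant $\langle\nabla R,u\rangle$ is nonzero, because $u\notin\nabla R(\theta_0)^\perp$. Hence $R=R(0)+\eta_1+\|\eta'\|^2/2$ in suitable coordinates $\eta=T^T\theta$. Let $(W,W')=T^{-1}\beta$ with $\beta\sim\mu_0$. The level sets of $R$ are connected, so

$$\mathbb E\,e^{\eta_1W+\langle\eta',W'\rangle}=\mathbb E\,e^{(\eta_1+\eta'^T\eta'/2)W}.$$

Both sides are entire. Taking $\eta=(0,i\zeta)$ gives $\mathbb E\,e^{-\|\zeta\|^2W/2}\le1$ for all real $\zeta$, so $W\ge0$. The right side is then the Laplace transform of $(W,\sqrt WZ')$. □

**Proof of Theorem 1.** Here $F$ is continuous, so Lemma 1 applies. By Lemma 2, it suffices to show that $\mu$ is elliptic or parabolic when the scorable queries have positive measure.

*Step 1: Symmetry along lines.* Let $q$ be scorable, let $c$ be as in Lemma 1, and let $v\perp c$. By continuity, $m_q(tv)=0$ for all $t$. With $\beta\sim\mu_q$, define a signed measure on $(0,\infty)$ by

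$$\rho(E)=P(\langle\beta,v\rangle\in E)-P(-\langle\beta,v\rangle\in E).$$

Put $V=|\xi-\xi'|$, which is positive almost surely. Since $F(y)=P(V\le y)$ for $y>0$, we have $\int P(V/y\le t)\rho(dy)=0$ for all $t>0$. The signed measure with this distribution function is zero, and therefore

$$\mathbb E\,V^{-is}\int y^{is}\rho(dy)=0\quad\text{for all real }s.$$

The first factor is nonzero for small $s$. The function $z\mapsto\int y^z\rho(dy)$ is holomorphic for $\mathrm{Re}\,z>0$, is continuous up to the boundary, and vanishes on a boundary segment. By Schwarz reflection it vanishes identically, so $\rho=0$.

It follows that $\Lambda(\theta+v)=\Lambda(\theta-v)$ for all $v\perp c$, and in particular $\nabla\Lambda(\theta)\parallel c$. Fix $w$ and substitute $v=\|\nabla\Lambda\|^2w-\langle\nabla\Lambda,w\rangle\nabla\Lambda$. The resulting identity is analytic in $\theta$ and holds on a set of positive measure, so it holds everywhere. Thus

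$$\Lambda(\theta+v)=\Lambda(\theta-v)\quad\text{whenever }v\perp\nabla\Lambda(\theta)\ne0. \tag{A.1}$$

*Step 2: The direction of the gradient is affine.* The hypersurface $\{(\theta,v):\langle\nabla\Lambda(\theta),v\rangle=0\}$ has normal $(\nabla^2\Lambda\,v,\nabla\Lambda)$. By (A.1), the gradient of $\Lambda(\theta+v)-\Lambda(\theta-v)$ is a multiple of this normal. Adding its two blocks shows that $\nabla\Lambda(\theta+v)$ is a multiple of $\nabla\Lambda(\theta)+\nabla^2\Lambda(\theta)v$. Consequently, if $\Lambda$ attains its minimum on a line at a noncritical point, then along that line $\nabla\Lambda$ is a scalar function times an affine vector function.

Fix a noncritical point $\theta_0$, and rotate so that $\nabla\Lambda(\theta_0)$ is a positive multiple of $e_1$. Let $r=(\partial_2\Lambda,\dots,\partial_b\Lambda)/\partial_1\Lambda$, and let $J$ be its Jacobian at $\theta_0$. For $v$ near $e_2$, strict convexity gives a minimum on $\theta_0+\mathbb Rv$ close to $\theta_0$. Hence, for some number $\omega(v)$,

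$$r(\theta_0+tv)=\frac{tJv}{1+t\omega(v)}\quad\text{wherever }\partial_1\Lambda(\theta_0+tv)>0.$$

Let $P_j$ be the homogeneous term of degree $j$ in the Taylor series of the first coordinate of $r$ at $\theta_0$. Then $P_1(e_2)>0$, $P_2=-\omega P_1$ and $P_3=\omega^2P_1$. So $P_2^2=P_1P_3$ as polynomials. It follows that $P_1$ divides $P_2$, and $\omega$ is linear.

Therefore $\nabla\Lambda\parallel c$ on an open set, and so everywhere, for the affine map $c(\theta_0+z)=(1+\omega(z),Jz)$. Write $c(\theta)=A\theta+a$.

*Step 3: The matrix is symmetric.* Near $\theta_0$ we have $\nabla\Lambda=\lambda c$ with $\lambda$ positive and smooth. For $0\neq v\perp c(\theta)$ and small $t$,

$$\langle\nabla\Lambda(\theta+tv),v\rangle=t\,\lambda(\theta+tv)\,v^TAv.$$

The left side is strictly increasing in $t$, and it is odd by (A.1). Hence $v^TAv>0$ and $\langle\nabla\lambda,v\rangle=0$, so $\nabla\lambda\parallel c$. The identity $\nabla^2\Lambda=\lambda A+c\,\nabla\lambda^T$ now shows that $A$ is symmetric. Lemma 3 applies to $R=\theta^TA\theta/2+a^T\theta$. □

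From now on relevance is exact, so $F=\mathrm{sign}$. Put

$$H(\theta,v)=\int|\langle\beta,v\rangle|\,e^{\langle\theta,\beta\rangle}d\nu=\langle\nabla_\theta G(\theta,v),v\rangle,$$

which is positive for $v\ne0$ under Assumption A. Two more lemmas prepare the proof of Theorem 2.

**Lemma 4.** *Under Assumption B, the functions $H$ and $\nabla_\theta G$ are $C^1$ for $v\ne0$, and $\nabla_vH=\nabla_\theta G$. For each $v\ne0$, there is an entire function $S_v$ with $\nabla S_v=\nabla_vG(\cdot,v)$. It is real and convex on $\mathbb R^b$ and invariant under translation along $v$.*

**Proof.** The entire functions $G(\cdot,v)$ are locally bounded uniformly in $v$, and they are continuous in $v\neq0$ at real points. By Vitali's theorem, all their $\theta$-derivatives are jointly continuous.

Let $G_\delta$ and $H_\delta$ be the convolutions in $v$ with a smooth probability density supported in a ball of radius $\delta$. The convolution of $\mathrm{sign}\langle\beta,\cdot\rangle$ is a nondecreasing function of $\langle\beta,v\rangle$. Its gradient is therefore $k_\delta(v,\beta)\beta$, with $k_\delta\ge0$ and $k_\delta\|\beta\|$ bounded for each $\delta$. Thus

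$$M_\delta:=\nabla_\theta\nabla_vG_\delta=\int\beta\beta^Tk_\delta(v,\beta)\,e^{\langle\theta,\beta\rangle}d\nu.$$

By Assumption B, $\nabla_vG_\delta\to\nabla_vG$ locally uniformly for real $\theta$ and $v\neq0$. The $j$th diagonal entry of $M_\delta$ is convex in $\theta$. It is therefore at most its average over $[\theta-e_j,\theta+e_j]$, which is half an increment of $\partial_{v_j}G_\delta$. So the diagonal entries are locally bounded, uniformly in small $\delta$. Their sum dominates every entry of $M_\delta$ at complex points with the same real part.

Hence $\nabla_vG_\delta$ is locally bounded for complex $\theta$ as well. By Vitali's theorem, $\nabla_vG(\cdot,v)$ extends to an entire map, and it is the locally uniform limit of $\nabla_vG_{\delta_n}(\cdot,v_n)$ whenever $\delta_n\to0$ and $v_n\to v\neq0$. Thus $M_\delta$ converges locally uniformly in $(\theta,v)$, and $\nabla_\theta G$ is $C^1$. Letting $\delta\to0$ in $\nabla_vH_\delta=\nabla_\theta G_\delta$ gives the assertions about $H$.

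The limit of $M_\delta$ is symmetric, and positive semidefinite at real points. This gives $S_v$ and its convexity. The invariance follows from $\langle\nabla_vG,v\rangle=0$, which holds by homogeneity. □

Call a real quadratic polynomial $R$ *curved at* $z$ if $R(z)=0$, $\nabla R(z)\ne0$, and $\nabla^2R$ is positive definite on $\nabla R(z)^\perp$.

**Lemma 5.** *Let $k\ge2$, and let $S$ be entire on $\mathbb C^k$, real and convex on $\mathbb R^k$, with $\nabla S(z_0)\ne0$. Suppose that for each real $z$ near $z_0$ there is a polynomial $R_z$, curved at $z$, such that $S$ is constant on the real set $\{R_z=0\}$ near $z$. Then $\nabla S\parallel\nabla R_{z_0}$ everywhere.*

**Proof.** In suitable real affine coordinates centered at $z$, completing the square gives $R_z=x_1+\kappa x_1^2+\|x'\|^2$. The map

$$w\mapsto\frac{(-w^Tw,\;w)}{1+\kappa\,w^Tw}$$

has a connected domain in $\mathbb C^{k-1}$ and parametrizes a dense subset of the complex zero set $\mathcal V_z$ of $R_z$. By the identity theorem, $S=S(z)$ on all of $\mathcal V_z$.

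If $\kappa<0$, the real points of $\mathcal V_z$ form a two-sheeted hyperboloid, whose convex hull is $\mathbb R^k$. Then $S$ is convex and bounded above, hence constant, which is impossible. So the real points of $\mathcal V_{z_0}$ form a paraboloid or an ellipsoid.

Take $z$ near $z_0$ with $S(z)\ne S(z_0)$. Then $R_z$ has no zero on $\mathcal V_{z_0}$. In the paraboloid case, $R_z$ restricts to a polynomial in $w$ without complex zeros, which is constant. In the ellipsoid case, it restricts on each central ellipse to a real trigonometric polynomial without complex zeros. Such a polynomial is a multiple of $e^{ijt}$ for some integer $j$, and being real, it is constant.

In both cases $R_z$ is constant on the real points of $\mathcal V_{z_0}$, and hence on $\mathcal V_{z_0}$. As $R_{z_0}$ is irreducible, $R_z=\alpha R_{z_0}+\alpha'$ for some constants $\alpha,\alpha'$. Since $\nabla S(z)$ is a multiple of $\nabla R_z(z)$, the conclusion holds on a nonempty open set, and so everywhere. □

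**Proof of Theorem 2.** By Lemmas 1 and 2, it suffices to show that $\mu$ is elliptic or parabolic if $\sigma^2\theta$ is scorable for all $\theta$ in a nonempty open set $\mathcal U$. Put $k=b-1\ge2$.

*Step 1: A differentiable field of optimal coefficients.* Call a unit vector $c$ admissible at $\theta$ if $\langle c,v\rangle G(\theta,v)\ge0$ for all $v$. In that case $G(\theta,\cdot)$ vanishes on $c^\perp$, and $\nabla_vG=\gamma c$ with $\gamma\geq0$ at each nonzero $v\in c^\perp$.

Let $v(\alpha)=e_1\cos\alpha+e_2\sin\alpha$. Since $H>0$, the set $\{(\theta,\alpha):G(\theta,v(\alpha))=0\}$ is a $C^1$ manifold of dimension $b$. By Sard's theorem in equal dimensions, its projection to $\theta$ has a regular value $\theta_0\in\mathcal U$. Let $c_0$ be admissible at $\theta_0$. The space $c_0^\perp$ contains some $v(\alpha)$, and regularity gives $\gamma>0$ there. By continuity, $\gamma>0$ at all the vectors of some basis $v_1,\dots,v_k$ of $c_0^\perp$.

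For small $t$, the number $G(\theta_0,v_j+tc_0)$ has the sign of $t$. This forces $c_0$ to be the only admissible vector at $\theta_0$. By compactness, admissible vectors at nearby $\theta$ are close to $c_0$. Their orthogonal complements thus contain vectors $v_j+\lambda_jc_0$ with $\lambda_j$ small and $G(\theta,v_j+\lambda_jc_0)=0$. By the implicit function theorem, each $\lambda_j$ is a $C^1$ function of $\theta$.

Rotate so that $c_0=e_1$, and rescale. Near $\theta_0$, the admissible direction is then given by a $C^1$ map $c(\theta)=(1,y(\theta))$.

*Step 2: The field is integrable.* Let $c'$ be the Jacobian of $c$, and put $B(v,w)=v^Tc'w$. The function $G$ vanishes on the hypersurface $\langle c(\theta),v\rangle=0$, whose normal is $(c'^Tv,c)$. By Lemma 4,

$$\nabla_vH=\gamma\,c'^Tv,\qquad\nabla S_v=\gamma\,c\qquad\text{for }0\ne v\perp c(\theta). \tag{A.2}$$

Taking the inner product of the first identity with $v$ gives $H=\gamma B(v,v)$. So $\gamma>0$ and $B(v,v)>0$.

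Let $e,e'\in c^\perp$ be orthonormal for the symmetric part of $B$. Along $v=e\cos\alpha+e'\sin\alpha$, (A.2) gives

$$\frac{d}{d\alpha}\log H=\frac{B(e,e')-B(e',e)}{2}.$$

The right side is constant and $\log H$ is periodic, so both sides vanish. Hence $B$ is symmetric on $c^\perp$, and $H$ is constant on its unit sphere. For a positive continuous function $\rho(\theta)$, we obtain

$$H^2=\rho\,B(v,v),\qquad \nabla_vH=\rho\,c'^Tv/H\qquad\text{for }0\neq v\perp c(\theta). \tag{A.3}$$

Write $\theta=(\tau,x)$ with $x\in\mathbb R^k$, and put $t_j=(-y_j,e_j)$. Then $B(t_i,t_j)=\partial_{x_j}y_i-y_j\partial_\tau y_i$. Its symmetry is the integrability condition for the system $\nabla\psi(x)=y(-\psi(x),x)$. By the Frobenius theorem for $C^1$ systems [10, Chapter VI], every point near $\theta_0$ lies on a $C^2$ hypersurface $\theta(x)=(-\psi(x),x)$ with normal $c$. We call it a leaf. On a leaf, $\partial_j\theta=t_j$, and $\Psi=\nabla^2\psi=(B(t_i,t_j))$ is positive definite.

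*Step 3: Every leaf lies in a quadric.* Fix a leaf, defined over a ball. For $u\in\mathbb R^k\setminus\{0\}$, put $v=\sum_ju_jt_j$ and $K(x,u)=H(\theta(x),v)$. By (A.3), $K^2=g(u,u)$ with $g=\rho\Psi$. Since $K$ is $C^1$, so is $g$.

Put $\kappa=1/\rho$. As $\kappa g$ is a Hessian, $\partial_l(\kappa g_{ij})=\partial_i(\kappa g_{lj})$ in the sense of distributions. Expand this identity and contract it with $(g^{-1})_{ij}$. Both operations are valid because $\kappa$ is continuous and $g$ is $C^1$. The result expresses $(k-1)\partial_l\kappa$ as a continuous function. So $\rho$ is $C^1$ on the leaf, and $\psi$ is $C^3$.

We have $\partial_{u_j}K=\langle\nabla_\theta G,t_j\rangle$ and $\partial_{x_i}v=-(\Psi u)_i\,(1,0)$. By Lemma 4,

$$\partial_{x_i}\partial_{u_j}K=\nabla_\theta^2G(t_i,t_j)-\psi_{ij}\,\partial_\tau G-(\Psi u)_i\,\partial_{u_j}\big(\partial_{v_1}H\big). \tag{A.4}$$

The first two terms are symmetric in $i,j$. By (A.3), $\partial_{v_1}H=\rho\langle z,u\rangle/K$, where $z=\partial_\tau y$.

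At a given $x$, take $w$ with $\Psi(u,w)=0$. Multiply (A.4) by $u_iw_j-w_iu_j$ and sum. Using $K=g(u,u)^{1/2}$, we get

$$(\partial_ug)(u,w)-\tfrac12(\partial_wg)(u,u)=-g(u,u)\langle z,w\rangle,$$

where $\partial_u g$ and $\partial_w g$ are directional derivatives in $x$. Substituting $g=\rho\Psi$ gives

$$\nabla^3\psi(u,u,w)=\Psi(u,u)\langle\omega,w\rangle,\qquad\omega=\nabla_x\log\rho-2z.$$

Therefore the cubic form $\nabla^3\psi(u,u,u)-3\Psi(u,u)\langle\omega,u\rangle$ has zero tangential derivative on the connected ellipsoid $\Psi(u,u)=1$. Being odd, it vanishes. By polarization,

$$\psi_{ijl}=\omega_i\psi_{jl}+\omega_j\psi_{il}+\omega_l\psi_{ij}.$$

Contracting with $\Psi^{-1}$ gives $\nabla\log\det\Psi=(k+2)\omega$. So the $C^1$ function $r=(\det\Psi)^{-1/(k+2)}$ satisfies

$$r\psi_{ijl}+r_i\psi_{jl}+r_j\psi_{il}+r_l\psi_{ij}=0, \tag{A.5}$$

where subscripts on $r$ and $\psi$ denote derivatives. This is the classical Pick–Berwald condition [12]. Since $\psi$ is so far only $C^3$, we derive its consequence directly.

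By (A.5), the function $f(x,u)=r^3\Psi(u,u)$ satisfies $(u\cdot\nabla_x)f=0$. For an arbitrary fixed $w$, put $f_j=(w\cdot\nabla_u)^jf$. Then

$$(u\cdot\nabla_x)f_j+j\,(w\cdot\nabla_x)f_{j-1}=0,\qquad f_3=0.$$

Using this for $j=1,2,3$ gives $(w\cdot\nabla_x)^3f=0$ in the sense of distributions. So $r^3\Psi$ is polynomial. Its determinant is $r^{2k-2}$, and hence $r$ and $\psi$ are smooth.

Now differentiate (A.5) in $x_n$ and antisymmetrize in $l,n$ to get

$$r_{in}\psi_{jl}+r_{jn}\psi_{il}=r_{il}\psi_{jn}+r_{jl}\psi_{in}.$$

Contracting with $(\Psi^{-1})_{jl}$ yields $\nabla^2r=\lambda\Psi$ for a function $\lambda$. Symmetry of third derivatives then gives $(k-1)\nabla\lambda=0$. Thus $r=\lambda\psi+\ell$, with $\lambda$ constant and $\ell$ affine.

Equation (A.5) now says that all third derivatives of $P=\lambda\psi^2/2+\ell\psi$ vanish. The quadratic polynomial

$$R(\tau,x)=P(x)+\ell(x)\tau-\lambda\tau^2/2$$

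vanishes on the leaf. There it satisfies $\nabla R=rc$ and $\nabla^2R(t_i,t_j)=r\psi_{ij}$. So $R$ is curved at every point of the leaf.

*Step 4: One polynomial serves all leaves.* Let $R$, with Hessian $A$, be the polynomial of the leaf through $\theta_0$. Let $v\ne0$ be tangent to this leaf at a point $\bar\theta$, and define

$$R^v(\theta)=\min_tR(\theta+tv)=R(\theta)-\frac{\langle\nabla R(\theta),v\rangle^2}{2\,v^TAv}.$$

We claim that

$$\nabla S_v\parallel\nabla R^v\quad\text{on }\mathbb R^b. \tag{A.6}$$

Both functions are defined on the $k$-dimensional space $\mathbb R^b/\mathbb Rv$, where we apply Lemma 5. By (A.2), $\nabla S_v(\bar\theta)\ne0$. Since $B(v,v)>0$, each line parallel to $v$ and close to $\bar\theta$ contains a point $\tilde\theta$ near $\bar\theta$ with $v\perp c(\tilde\theta)$. Let $\tilde R$ be the polynomial of the leaf through $\tilde\theta$.

The polynomial $\tilde R^v$ has the same value and gradient as $\tilde R$ at $\tilde\theta$, and its Hessian is a Schur complement of that of $\tilde R$. So it is curved at $\tilde\theta$ modulo $v$. Near that point, its zero set is the image of the smooth manifold

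$$\{\tilde R=0,\ \langle\nabla\tilde R,v\rangle=0\}.$$

This manifold lies in the leaf, and $v\perp c$ along it. By (A.2), $\nabla S_v$ is normal to the leaf there, so $S_v$ is locally constant on the manifold. Lemma 5 gives (A.6).

Now let $\theta$ be close to $\theta_0$. Since $\nabla\psi$ is a local diffeomorphism, $c(\theta)=c(\bar\theta)$ for some $\bar\theta$ on the leaf through $\theta_0$. So (A.6) holds for every nonzero $v\perp c(\theta)$. Together with (A.2), it shows that

$$\nabla R(\theta)-\frac{\langle\nabla R(\theta),v\rangle}{v^TAv}\,Av$$

is a multiple of $c(\theta)$. Given $w\perp c(\theta)$, we can choose such a $v$ with $w^TAv=0$, because $k\ge2$. Then $\langle\nabla R(\theta),w\rangle=0$. Hence $c\parallel\nabla R$ near $\theta_0$.

*Step 5: Return to the Laplace transform.* Fix $\theta$ near $\theta_0$, and let $e,e'\in c(\theta)^\perp$ be orthonormal for $A$. Put $v=e\cos\alpha+e'\sin\alpha$ and $w=-e\sin\alpha+e'\cos\alpha$. Then $\langle\nabla R(\theta+tw),v\rangle=0$, so Step 4 gives $G(\theta+tw,v)=0$ for small $t$.

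Write $\langle\beta,e\rangle+i\langle\beta,e'\rangle=\varrho\exp(i\varphi)$ with $\varrho\geq0$, and let $\nu_\theta=\exp(\langle\theta,\beta\rangle)\nu$. Differentiating $2j$ times in $t$ gives

$$\int_{\varrho>0}\mathrm{sign}\big(\cos(\varphi-\alpha)\big)\sin^{2j}(\varphi-\alpha)\,\varrho^{2j}\,d\nu_\theta=0,\qquad j\ge0.$$

Multiply by $\exp(i\alpha)$ and integrate over $\alpha\in[0,2\pi]$ to obtain

$$\frac{4}{2j+1}\int_{\varrho>0}\varrho^{2j}\exp(i\varphi)\,d\nu_\theta=0.$$

Thus the image of $I\{\varrho>0\}\exp(i\varphi)\,\nu_\theta$ under $\varrho$ is a complex measure on $(0,\infty)$ with all exponential moments finite and all even moments zero. Its cosine transform vanishes, so it is the zero measure. Its first moment is $\langle\nabla\Lambda(\theta),e\rangle+i\langle\nabla\Lambda(\theta),e'\rangle$. Hence $\nabla\Lambda\parallel\nabla R$ near $\theta_0$, and Lemma 3 completes the proof. □

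**Verification of Assumption B.** Suppose $\mu$ has a bounded continuous density, and let $p_\theta$ be the density of $\nu_\theta$. Near a vector with, say, $v_1>0$,

$$G(\theta,v)=\Lambda(\theta)-2\int\int_{-\infty}^{-\langle v',\beta'\rangle/v_1}p_\theta(\beta_1,\beta')\,d\beta_1\,d\beta'.$$

The function $p_\theta$ and its $\theta$-derivatives are continuous and have Gaussian bounds, locally uniformly in $\theta$. So $G$ is $C^1$ by dominated convergence.

If $\beta=(1,X)$ and $v=(v_1,u)$, the same calculation applies where $u\ne0$. As $v$ tends to a nonzero vector with $u=0$, the hyperplane $v_1+\langle u,x\rangle=0$ recedes at distance $|v_1|/\|u\|$, and the Gaussian bound gives $\nabla_vG\to0$. Since $G$ and $\nabla_\theta G$ are continuous there, $G$ is $C^1$ there too. □

**Proof of Corollary 1.** Take $\beta=(1,X)$, $b=p+1$, and exact relevance. Assumptions A and B hold. Under $\mu_{(q_1,q)}$, the law of $X$ is its posterior at $q$, whatever $q_1$ is. If $z$ is a median in all directions of this posterior, then $c=(1,z)$ satisfies statement 3 of Lemma 1. So the scorable set has nonempty interior, and Theorem 2 shows that $\mu$ is elliptic or parabolic.

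It is not elliptic, since its support is not symmetric about the origin. In the parabolic representation, the first coordinate gives $t_1W+\sqrt W\langle t',Z'\rangle=1$ almost surely, where $(t_1,t')$ is the first row of $T$. This forces $t'=0$ and $W$ to be constant. One posterior of $X$ is therefore Gaussian. The density of $X$ is then the exponential of a quadratic polynomial, so $X$ is Gaussian. □

## References

[1] Leighton P. Barnes and Alex Dytso. Functional uniqueness and stability of Gaussian priors in optimal $L^1$ estimation. *arXiv:2511.16864*, 2025.

[2] Leighton P. Barnes, Alex Dytso, Jingbo Liu, and H. Vincent Poor. $L^1$ estimation: On the optimality of linear estimators. *arXiv:2309.09129*, 2023.

[3] Leighton P. Barnes, Alex Dytso, Jingbo Liu, and H. Vincent Poor. Multivariate priors and the linearity of optimal Bayesian estimators under Gaussian noise. *arXiv:2401.16701*, 2024.

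[4] Stéphan Clémençon, Gábor Lugosi, and Nicolas Vayatis. Ranking and empirical minimization of U-statistics. *Annals of Statistics*, 36:844–874, 2008.

[5] Stéphan Clémençon, Sylvain Robbiano, and Nicolas Vayatis. Ranking data with ordinal labels: optimality and pairwise aggregation. *Machine Learning*, 91:67–104, 2013.

[6] Ben Dai and Junhui Wang. Query-dependent ranking and its asymptotic properties. *Electronic Journal of Statistics*, 13:465–488, 2019.

[7] Otto A. Davis, Morris H. DeGroot, and Melvin J. Hinich. Social preference orderings and majority rule. *Econometrica*, 40:147–157, 1972.

[8] Xiubo Geng, Tie-Yan Liu, Tao Qin, Andrew Arnold, Hang Li, and Heung-Yeung Shum. Query dependent ranking using k-nearest neighbor. In *Proceedings of SIGIR*, pages 115–122, 2008.

[9] Jean-Michel Grandmont. Intermediate preferences and the majority rule. *Econometrica*, 46:317–330, 1978.

[10] Philip Hartman. *Ordinary Differential Equations*. Wiley, 1964.

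[11] Gérard Letac, Lutz Mattner, and Mauro Piccioni. The medians for exponential families and the normal law. *arXiv:1708.03789*, 2017.

[12] Katsumi Nomizu and Takeshi Sasaki. *Affine Differential Geometry*. Cambridge University Press, 1994.

[13] Charles R. Plott. A notion of equilibrium and its possibility under majority rule. *American Economic Review*, 57:787–806, 1967.

[14] Kazuki Uematsu and Yoonkyung Lee. Statistical optimality in multipartite ranking and ordinal regression. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 37:1080–1094, 2015.

[15] Sidney J. Yakowitz and John D. Spragins. On the identifiability of finite mixtures. *Annals of Mathematical Statistics*, 39:209–214, 1968.
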